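\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\allowdisplaybreaks

\begin{document}

\title{Wireless Peer-to-Peer Scheduling with Finite Files: An Approximation Algorithm and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper treats peer-to-peer downloading in a mobile network when files are finite. A user fetches one file, rests, and then asks for another file that is held by a new random set of devices. Tit-for-tat constraints tie downloads to uploads. Max-weight scheduling is optimal for infinite files, but its finite-file version has been only a heuristic. We show that this heuristic can obtain as little as an $O(1/K)$ fraction of the optimal utility with $K$ users, even for arbitrarily long files. We then give an algorithm that obtains a fraction $1/(4\kappa)$, up to a small additive error in the utility and in the constraints. Here $\kappa$ measures how far the max-weight value is from having diminishing returns, and $\kappa=1$ for cell-partitioned networks. The guarantee assumes i.i.d.\ topology states, bounded i.i.d.\ requests, utilities of bounded slope, and either long files or at most one packet per user per slot. Computation and convergence time are polynomial in the network size, the bounds on the requests, and the inverses of the error and the contact probability. The guarantee is within a factor of four of the best possible: it is NP-hard to beat $1/\kappa$ for integers $\kappa\ge2$, and to beat $1-1/e$ in cell-partitioned networks.
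\end{abstract}

\section{Introduction}

Suppose $K$ mobile users download files from access points and from each other's caches. The links that can be used change from slot to slot. Each user asks for one file at a time and can receive it only from devices that hold it. When the file is complete, the user is idle for a while and then asks for a new file, which has different holders. The goal is to maximize a concave utility of the download rates, subject to tit-for-tat constraints that limit each user's downloads in terms of its uploads.

Neely \cite{neely} solves this problem when every user wants one infinite file. The solution is a max-weight rule in which peers are favored according to their reputations. It takes packets from whichever neighbors are present, and so avoids the delay of the earlier method in \cite{neely-golubchik}, which commits to a sender in advance. For finite files, \cite[Sec.~V]{neely} proposes the same rule as a heuristic and anticipates that it works well when files are long. That model was left without a performance guarantee.

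The difficulty is that service decisions now determine future demand. A user who is stuck on a rare file cannot move on to the common files behind it, much as in head-of-line blocking \cite{karol}. A user who would like to repay a debt can do so only while its neighbors want files that it holds. Thus the system is a Markov decision problem whose state lists a set of holders for every user. Longer files slow the evolution of this state without making it less important.

This paper determines, to within a factor of four, how well the problem can be solved efficiently. The answer depends on a parameter $\kappa\geq1$ of the interference model. It equals $1$ for the cell-partitioned networks of \cite{neely}, and it is a constant for interference of bounded range in the plane. The results are as follows.
\begin{itemize}
\item A max-weight algorithm with one extra queue and one bid per user obtains a fraction $1/(4\kappa)$ of the optimal utility (Theorem~\ref{thm:main}). It learns what it needs from polynomially many samples, and it competes with policies that know all future requests. We assume i.i.d.\ topology states, bounded i.i.d.\ requests whose holders can be reached with positive probability, and utilities of bounded slope. The additive errors in utility and constraints can be made arbitrarily small if users receive at most one packet per slot, or if files are long enough.
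\item It is NP-hard to beat $1/\kappa$ for integers $\kappa\geq2$, or to beat $1-1/e$ in cell-partitioned networks (Theorem~\ref{thm:hard}). This holds for every file size, and in networks where max-weight decisions are trivial. Hence the optimality proved for infinite files has no efficient counterpart for finite files, unless NP $\subseteq$ BPP.
\item The heuristic of \cite{neely} can be worse than optimal by a factor of order $K$, even for arbitrarily long files (Theorem~\ref{thm:heuristic}).
\end{itemize}
Section~\ref{sec:ext} extends the guarantee to Markov mobility with long files. It also shows that, in cell-partitioned networks, $m^2$ concurrent requests per user recover a fraction $(m/(m+1))^2$ of the one-request optimum, regardless of the network size.

The algorithm has three parts. Each file in service adds a bid to its link weights, chosen to raise the expected max-weight value by a prescribed amount. A new file enters service only if a \emph{typical} request of its user would be worth its cost, and this test is made without looking at the file. Finally, a new virtual queue adjusts the prescribed amount according to how often the user is kept waiting. Users who pass the test produce weighted throughput. Users who fail it certify that no other policy could have gained much from them.

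Prior guarantees for users that alternate between two kinds of activity concern service options that do not change from one request to the next. Guha, Munagala, and Shi \cite{gms} give a 2-approximation for machine replenishment by balancing dual variables, and our third queue performs a similar balancing online. Atsidakou et al.\ \cite{blocking} show that a greedy rule obtains $1/2$ for blocking bandits on any hereditary family, and that beating $1-1/e$ is NP-hard. Wei and Neely \cite{wei} give a heuristic for finite files at one access point. None of these models has changing holder sets or tit-for-tat constraints. Theorem~\ref{thm:hard} shows that, with both features, heredity no longer suffices for a constant factor.

Our bids use an idea of J\"ager, Lindermayr, and Zondervan \cite{jlz}, with a precursor in \cite{selfish}. They price an arriving job so that it raises a submodular value by exactly its weight, and they never let a price increase. Their goal is flow time under speed augmentation, with release times that the scheduler cannot affect. Here releases are caused by completions, so a user might always return just when prices are high. The entry test and the third queue are what overcome this. The two other queues come from \cite{neely,book}.

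\section{Basic Model}

Let $\cN$ be a set of $N$ devices and $\cK\subseteq\cN$ a set of $K$ users. The other devices are access points. The \emph{topology state} $\omega(t)$ is i.i.d.\ over slots $t\in\{0,1,2,\ldots\}$. After observing it, the controller picks a matrix $(\mu_{nk}(t))$ from a set $\cR(\omega(t))$, where $\mu_{nk}(t)$ is the number of packets that device $n$ may send to user $k$. Each $\cR(\omega)$ is a nonempty set of non-negative integer matrices that is closed under replacing entries by zero. All column sums are at most an integer $X\geq1$.

User $k$ has an i.i.d.\ sequence of \emph{requests} $(F,D,I)$. Here $F\subseteq\cN\setminus\{k\}$ is the set of holders, $D$ is the number of packets, and $I$ is the number of idle slots that follow the download. The joint law is arbitrary and may depend on $k$, subject to $1\leq D_{\min}\leq D\leq L$ and $0\leq I\leq L$. The request sequences and the topology process are mutually independent.

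A user is \emph{active} until $D$ packets have been delivered. It is then \emph{idle} for $I$ slots, after which its next request begins. Let $d_{nk}(t)\leq\mu_{nk}(t)$ be the number of packets delivered on link $(n,k)$. It is zero unless $k$ is active and $n\in F$, and deliveries never exceed the remainder of the file. Downloads and uploads are
\[
x_k(t)=\sum_{n\in\cN}d_{nk}(t),\qquad y_k(t)=\sum_{b\in\cK}d_{kb}(t).
\]

We assume a \emph{contact probability} $p>0$: for each $k$ and each possible $F$, with probability at least $p$ some matrix in $\cR(\omega(t))$ has $\mu_{nk}\geq1$ for some $n\in F$. A base station that holds all files is one way to ensure this. Up to $X-1$ scheduled packets may go unused in the last slot of a download. This is measured by
\[
\delta=(X-1)/D_{\min},
\]
which is zero when $X=1$.

\subsection{Network Structure}\label{sec:structure}

For a non-negative matrix $v=(v_{nk})$, define the max-weight value
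\[
h_\omega(v)=\max_{\mu\in\cR(\omega)}\sum_{n,k}\mu_{nk}v_{nk}.
\]
A \emph{surrogate of degree $\kappa$} is a family of functions $g_\omega$ with these properties:
\begin{itemize}
\item[(S1)] $g_\omega\leq h_\omega\leq\kappa g_\omega$.
\item[(S2)] $g_\omega$ is non-decreasing. Raising the entries of one column by at most $1$ each raises it by at most $X$.
\item[(S3)] If $z\geq0$ is supported on column $k$, and $v\leq v'$ both vanish on that column, then
\[ g_\omega(v+z)-g_\omega(v)\geq g_\omega(v'+z)-g_\omega(v'). \]
\end{itemize}
We assume that a surrogate is given, and that it and max-weight schedules can be computed in polynomial time.

In the \emph{cell-partitioned network} of \cite[Sec.~II-A]{neely}, each link has a rate $S_{nk}(\omega)$. Each subcell supports one peer transmission per slot, and each access point supports one transmission. Then $h_\omega(v)$ is a sum, over subcells and access points, of the largest value $S_{nk}v_{nk}$ among their links. Each such maximum satisfies (S3), so $g=h$ has degree $\kappa=1$.

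More generally, suppose that for each $\omega$ the links fall into groups, with at most $m$ links of a group in use at once. Suppose the groups have $\chi$ colors, and one link from each group of a color can always be used simultaneously at top rate. Summing the group maxima and dividing by $\chi$ gives a surrogate of degree $m\chi$. For example, let links in the plane always conflict when their transmitters are within distance $d_1$, and never conflict beyond distance $d_2$. Grouping by small squares gives a degree that depends only on $d_2/d_1$. Finally, every network has a surrogate of degree $K$, namely the largest max-weight value of a single column.

\subsection{Optimization Objective}

A competing policy may know all distributions and all future requests, but not future topology states. Call $r^*=(r^*_{nk})$ \emph{achievable} if it is a limit point of $\frac1t\sum_{\tau<t}\E[d(\tau)]$ under such a policy. Write $x_k^*=\sum_nr^*_{nk}$, $y_k^*=\sum_br^*_{kb}$, and $\|x^*\|=\sum_kx_k^*$. Call $r^*$ \emph{feasible} if it also meets the tit-for-tat constraints below. The problem is:
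\begin{align}
\text{Maximize:}\quad&\textstyle\sum_{k}\phi_k(x_k^*)\nonumber\\
\text{Subject to:}\quad&\alpha_kx_k^*\leq\beta_k+y_k^*\quad\forall k\in\cK\label{eq:tft}\\
&r^*\text{ is achievable.}\nonumber
\end{align}
Let $\phi^*$ be its supremum. We take $\alpha_k\in[0,1]$ and $\beta_k\in[0,X]$; a larger $\beta_k$ would make the constraint vacuous. Each $\phi_k$ is concave and non-decreasing, with $\phi_k(0)=0$ and bounded slope. We scale the utilities so that all slopes are at most $1$.

\section{The Dynamic Algorithm}

Fix $\epsilon\in(0,1]$ with $1/\epsilon$ an integer. The algorithm has positive integer parameters $T$ and $V$, which are set in \eqref{eq:params}. Define
\begin{gather*}
\rho=\frac1{4\kappa},\qquad A=V/\epsilon,\qquad B=2A,\\
\Theta=B+\left\lceil\frac{\kappa K(B+1)X+1}{p}\right\rceil .
\end{gather*}
Write $a^+=\max[a,0]$, and write $[a]_0^b$ for the projection of $a$ onto $[0,b]$.

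An active user is either \emph{waiting} or \emph{open}. Every request starts in the waiting state, where it is neither inspected nor served. Once opened, it stays open until it is complete. A user is \emph{busy} if it is open or idle.

The algorithm takes as input $M$ independent samples of the topology state and $M$ independent samples of each user's request. These can be gathered beforehand by watching $M$ slots and serving $M$ files per user, in expected time $O(KML/p)$. Let $\hat g$ and $\hat h$ be the averages of $g_\omega$ and $h_\omega$ over the sampled states, and let $\bar h=\E[h_\omega]$. The pair $\hat g,\hat h$ inherits (S1)--(S3).

\subsection{Virtual Queues}

Time is divided into frames of $T$ slots. Let $x_k[j]$, $y_k[j]$, and $d_{nk}[j]$ be averages over frame $j$. Let $b_k[j]$ and $u_k[j]=1-b_k[j]$ be the fractions of the frame in which user $k$ is busy and waiting. Define
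\[
e_k[j]=\alpha_kx_k[j]-\rho\beta_k-y_k[j].
\]
Each user has three queues, all initially zero:
\begin{align}
Q_k[j+1]&=\big[Q_k[j]+\gamma_k[j]-x_k[j]\big]_0^{V},\label{eq:Q}\\
H_k[j+1]&=\big[H_k[j]+e_k[j]\big]_0^{A},\label{eq:H}\\
G_k[j+1]&=\big[G_k[j]+T(b_k[j]-u_k[j])\big]_0^{BX}.\label{eq:G}
\end{align}
Here $\gamma_k[j]$ maximizes $V\phi_k(\gamma)-Q_k[j]\gamma$ over $\gamma\in[0,X]$. The queues $Q_k$ and $H_k$ are the flow control and reputation queues of \cite{neely}. They give the link weights
\[
W_{nk}[j]=\big\lfloor Q_k[j]+1_{\{n\in\cK\}}H_n[j]-\alpha_kH_k[j]\big\rfloor ,
\]
which satisfy $|W_{nk}[j]|\leq B$. The integer $G_k[j]$ is the weighted throughput that user $k$ is asked to produce per busy slot. We omit $[j]$ when the frame is fixed.

\subsection{Bids}

For a user $k$, a holder set $F$, and an integer $\theta\geq-B$, let $z_k(F,\theta)$ be the matrix with entries $(W_{nk}+\theta)^+$ at the positions $(n,k)$ with $n\in F$, and zeros elsewhere. Note that $z_k(F,-B)=0$.

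Suppose $v\geq 0$ vanishes on column $k$. The \emph{bid} $\theta_k(F,v)$ is the least integer $\theta\in[-B,\Theta]$ such that
\begin{equation}\label{eq:bid}
\hat g(v+z_k(F,\theta))-\hat g(v)\geq G_k,
\end{equation}
and it is $\Theta$ if there is none. Bids may be negative. A negative bid saves the packets of a file for links of high weight.

The \emph{cost} of a request $(F,D,I)$ at $v$ is
\begin{equation}\label{eq:cost}
\theta D+(X-1)(\theta+B)+G_kI,\quad\text{where }\theta=\theta_k(F,v).
\end{equation}
Let $\hat C_k(v)$ be its average over the sampled requests of user $k$, and let $C_k(v)$ be its mean for a fresh request.

\subsection{The Algorithm}

The open files are kept in a list, in order of opening. On every slot $t$:
\begin{itemize}
\item (Bids) Start from $v=0$ and go through the list. A file of user $k$ with holders $F$ gets the bid $\theta=\theta_k(F,v)$, and $z_k(F,\theta)$ is added to $v$.
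\item (Opening) Go through the waiting users in index order. If $\hat C_k(v)\leq0$, open the file of user $k$, append it to the list, compute its bid, and add its column to $v$. Call the final matrix $v(t)$.
\item (Transmission) Choose $\mu(t)\in\cR(\omega(t))$ to maximize $\sum_{n,k}\mu_{nk}v_{nk}(t)$, with links of zero weight switched off. Deliver as many of the scheduled packets as the files need. Remove completed files from the list.
\item (Queue updates) If the frame ends, apply \eqref{eq:Q}--\eqref{eq:G}.
\end{itemize}
The status of a user on slot $t$ always means its status after the opening step. The matrix $v(t)$ is determined before $\omega(t)$ is seen.

Call the samples \emph{accurate} if
\begin{equation}\label{eq:accurate}
|\hat h(v)-\bar h(v)|\leq1,\qquad|\hat C_k(v)-C_k(v)|\leq1
\end{equation}
for all integer matrices $v$ with entries in $[0,2\Theta]$, all $k$, and all possible values of $W$ and $G_k$. The second bound is required only when $v$ vanishes on column $k$.

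\begin{lem}\label{lem:sample}
For some $M$ polynomial in $N$, $X$, $L$, $\Theta$, and $\log(1/\epsilon)$, the samples are accurate with probability at least $1-\epsilon$.
\end{lem}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

From now on, all expectations are conditioned on accurate samples.

\begin{lem}\label{lem:bids}
(a) $\theta_k(F,v)$ and $\hat C_k(v)$ are non-decreasing in $v$.

(b) At $\theta=\theta_k(F,v)$, the left side of \eqref{eq:bid} is at most $G_k+X$.

(c) On every slot,
\[
\sum_{k\text{ open}}G_k\leq\hat g(v(t))\leq\sum_{k\text{ open}}(G_k+X).
\]

(d) Within a frame, the bid of an open file never increases.
\end{lem}
\begin{IEEEproof}
By (S3), enlarging $v$ makes \eqref{eq:bid} harder to satisfy. The cost \eqref{eq:cost} increases with $\theta$. This proves (a). For (b), either $\theta=-B$ and the left side is zero, or \eqref{eq:bid} fails at $\theta-1$ and (S2) applies.

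Summing (b) along the list gives the upper bound in (c). It also shows that $\hat g(v)\leq(K-1)(B+1)X$ whenever a bid is computed for a file on the list. The entries of $z=z_k(F,\Theta)$ on links from $F$ are at least $\Theta-B$, so
\[
\hat g(v+z)\geq\frac{\hat h(z)}{\kappa}\geq\frac{p(\Theta-B)-1}{\kappa}\geq K(B+1)X.
\]
Since $G_k\leq BX$, inequality \eqref{eq:bid} holds at $\theta=\Theta$. Hence it holds at the chosen bid, and summing gives the lower bound in (c).

For (d), compare consecutive slots by induction on the position in the list. The files ahead of a given file can only leave, and by induction their bids do not increase. Thus the matrix at which the file's bid is computed does not increase. Now use (a).
\end{IEEEproof}

\section{Algorithm Performance}

Let $C$ be a sufficiently large absolute constant, and take
\begin{equation}\label{eq:params}
\begin{gathered}
T=\left\lceil\frac{C\kappa K^2X^3L}{p\epsilon^2}\right\rceil,\qquad V=\left\lceil\frac{CKT}{\epsilon}\right\rceil,\\
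J\geq CKX^2V/\epsilon^3.
\end{gathered}
\end{equation}
Write $\avg{\cdot}$ for the expectation of an average over the first $J$ frames. Let $\bar x_k=\avg{x_k}$ and $\bar y_k=\avg{y_k}$.

\begin{thm}\label{thm:main}
Suppose the network has a surrogate of degree $\kappa$, and let $\rho=1/(4\kappa)$. With probability at least $1-\epsilon$ over the samples, every feasible $r^*$ satisfies
\begin{multline}\label{eq:main}
\sum_k\phi_k(\bar x_k)-\frac1\epsilon\sum_k(\alpha_k\bar x_k-\rho\beta_k-\bar y_k)^+\\
\geq\sum_k\phi_k(\rho x_k^*)-\epsilon-\frac\delta\epsilon\|x^*\|.
\end{multline}
The number of samples, the work per slot, and the number of slots needed are polynomial in $N,X,L,\kappa,1/p$, and $1/\epsilon$.
\end{thm}

To interpret \eqref{eq:main}, suppose $\delta\leq\epsilon^2$. This is no restriction when $X=1$. Otherwise it asks for files of at least $(X-1)/\epsilon^2$ packets. Concavity gives $\phi_k(\rho x)\geq\rho\phi_k(x)$, and both $\|x^*\|$ and the utility are at most $KX$. Hence
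\begin{gather*}
\sum_k\phi_k(\bar x_k)\geq\frac{\phi^*}{4\kappa}-2\epsilon KX,\\
\sum_k(\alpha_k\bar x_k-\rho\beta_k-\bar y_k)^+\leq3\epsilon KX.
\end{gather*}
If also $\epsilon\leq\min_k\beta_k/(4KX)$, then $\bar x$ and $\bar y$ satisfy \eqref{eq:tft} exactly.

For the proof, fix a feasible $r^*$. Define the weighted throughput of the algorithm, and that of user $k$ under $r^*$, by
\[
Y[j]=\sum_{n,k}W_{nk}[j]d_{nk}[j],\qquad R_k[j]=\sum_nW_{nk}[j]r^*_{nk}.
\]

\subsection{Bound from the Busy Users}

\begin{lem}\label{lem:busy}
In every frame,
\[
\E[Y]\geq\E\Big[\sum_kb_kG_k\Big]-(K+1)-\frac{3K\Theta(L+X)}{T}.
\]
\end{lem}
\begin{IEEEproof}
Let $\theta_f$ be the first bid of file $f$ in the frame. A packet of $f$ scheduled on link $(n,k)$ has weight at most $W_{nk}+\theta_f\leq B+\theta_f$, by Lemma~\ref{lem:bids}(d). At most $X-1$ scheduled packets of $f$ go undelivered. If $D_f'$ packets of $f$ are delivered in the frame, then
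\[
\sum_th_{\omega(t)}(v(t))\leq TY+\sum_f\big[\theta_fD_f'+(X-1)(\theta_f+B)\big].
\]
Here $t$ ranges over the frame, and $f$ ranges over the files open at some time in it.

Each user has at most one file that was opened in an earlier frame. Its term is at most $\Theta L+2\Theta X$. For the files opened in this frame, $D_f'$ equals the size $D_f$, except possibly for the user's last file. Replacing $D'_f$ by $D_f$ there changes the sum by at most $\Theta L$. The number of idle slots of a user in the frame is at most $L$ plus the sum of $I_f$ over its files opened in the frame. Since $G_k\leq\Theta$, we obtain
\begin{multline*}
\sum_t\Big[h_{\omega(t)}(v(t))+\sum_{k\text{ idle}}G_k\Big]\\
\leq TY+\sum_{f\text{ opened}}\text{cost}_f+3K\Theta(L+X),
\end{multline*}
where $\text{cost}_f$ is \eqref{eq:cost} evaluated when $f$ is opened.

A waiting request has not influenced any decision. It is therefore independent of the history at the moment of opening. Its cost has conditional mean $C_k(v)\leq\hat C_k(v)+1\leq1$. There are at most $KT$ openings, so the expected total cost is at most $KT$.

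Finally, $v(t)$ is independent of $\omega(t)$. By \eqref{eq:accurate}, (S1), and Lemma~\ref{lem:bids}(c),
\begin{equation}\label{eq:iid}
\E[h_{\omega(t)}(v(t))]=\E[\bar h(v(t))]\geq\E\Big[\sum_{k\text{ open}}G_k\Big]-1.
\end{equation}
Combining these bounds and dividing by $T$ proves the lemma.
\end{IEEEproof}

\subsection{Bound from the Waiting Users}

\begin{lem}\label{lem:wait}
On every slot of every sample path,
\[
\sum_{k\text{ waiting}}(R_k^+-\kappa G_k)\leq\kappa\sum_{k\text{ open}}G_k+\delta B\|x^*\|+3\kappa KX.
\]
\end{lem}
\begin{IEEEproof}
We first describe the policy that achieves $r^*$. Under that policy, let $s_k(t)$ be the holder set of user $k$ if it is active, and $\emptyset$ if it is idle. Let $N_k(t)\leq t$ be the number of files it completes before slot $t$. Choose a subsequence of horizons along which the delivery rates converge to $r^*$, $\E[N_k(t)]/t$ converges to some $\lambda_k\leq1$, and the time average law of $s(t)$ converges to some $\sigma$.

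For any bounded function of a request, its centered partial sums over the first $t$ requests have expected maximum absolute value $O(\sqrt t)$, by Doob's inequality. We can thus replace such a function by its mean when summing over the $N_k(t)$ completed files, even though the policy knows the requests. This gives
\begin{equation}\label{eq:renewal}
x_k^*=\lambda_k\E[D],\qquad\sigma(s_k\neq\emptyset)=1-\lambda_k\E[I],
\end{equation}
where the expectations refer to user $k$. Likewise, if each packet of a file with holders $F$ is valued at $\vartheta_k(F)$, then user $k$ receives value at rate $\lambda_k\E[\vartheta_k(F)D]$.

Fix a matrix $W$, a set $U$ of users, and functions $\vartheta_k$. Put
\[
z^s=\sum_{k\in U:\,s_k\neq\emptyset}z_k(s_k,\vartheta_k(s_k)).
\]
On slot $t$, the packets delivered to users in $U$, valued at $W_{nk}+\vartheta_k(s_k(t))$, are worth at most $h_{\omega(t)}(z^{s(t)})$. The state $s(t)$ is independent of $\omega(t)$. Averaging over time yields
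\begin{equation}\label{eq:competitor}
\sum_{k\in U}\big(R_k+\lambda_k\E[\vartheta_k(F)D]\big)\leq\E_\sigma[\bar h(z^s)].
\end{equation}
This holds simultaneously for all choices of $W$, $U$, and $\vartheta$.

Now fix a slot of our algorithm, and write $v=v(t)$. Let $U$ be the set of waiting users with $R_k>0$, and take $\vartheta_k(F)=\theta_k(F,v)$. Add the columns of $z^s$ to $v$ one at a time. By (S3) and Lemma~\ref{lem:bids}(b),(c),
\[
\hat g(v+z^s)\leq\sum_{k\text{ open}}G_k+\sum_{k\in U:\,s_k\neq\emptyset}G_k+KX.
\]
Also $\bar h(z^s)\leq\kappa\hat g(v+z^s)+1$. By \eqref{eq:renewal}, the right side of \eqref{eq:competitor} is at most
\begin{equation}\label{eq:right}
\kappa\sum_{k\text{ open}}G_k+\kappa\sum_{k\in U}G_k(1-\lambda_k\E[I])+\kappa KX+1.
\end{equation}

Each $k\in U$ failed its test at a matrix no larger than $v$. Lemma~\ref{lem:bids}(a) gives $\hat C_k(v)>0$, so $C_k(v)>-1$. Since $X-1\leq\delta D$ and $\vartheta_k+B\geq0$,
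\[
(1+\delta)\E[\vartheta_k(F)D]+\delta B\,\E[D]+G_k\E[I]>-1.
\]
It follows that
\begin{equation}\label{eq:left}
\lambda_k\E[\vartheta_k(F)D]\geq-\delta Bx_k^*-\lambda_kG_k\E[I]-1.
\end{equation}
Insert \eqref{eq:right} and \eqref{eq:left} into \eqref{eq:competitor}. The total coefficient of $G_k$ for $k\in U$ is $\kappa(1-\lambda_k\E[I])+\lambda_k\E[I]\leq\kappa$. The constant terms sum to at most $\kappa KX+K+1\leq3\kappa KX$. Waiting users outside $U$ contribute non-positive terms to the left side of the claim.
\end{IEEEproof}

\subsection{Utility and Constraint Satisfaction}

The next lemma is the standard tracking bound for projected gradient steps \cite{zinkevich}.

\begin{lem}\label{lem:track}
Let $q_0\in[0,q_{\max}]$ and $q_{j+1}=[q_j+a_j]_0^{q_{\max}}$, with $|a_j|\leq a_{\max}$. If $c_j\in[0,q_{\max}]$ and $|c_{j+1}-c_j|\leq\Delta$, then
\[
\frac1J\sum_{j<J}a_j(c_j-q_j)\leq\frac{q_{\max}^2}{2J}+\frac{a_{\max}^2}2+q_{\max}\Delta.
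\]
\end{lem}
\begin{IEEEproof}
Projection does not increase the distance to $c_j$, so
\[
(q_{j+1}-c_j)^2\leq(q_j-c_j)^2-2a_j(c_j-q_j)+a_{\max}^2.
\]
Replacing $c_j$ by $c_{j+1}$ on the left adds at most $2q_{\max}\Delta$. Sum over $j$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $\xi=\delta B\|x^*\|+3\kappa KX$. Averaging Lemma~\ref{lem:wait} over a frame gives $\sum_ku_kR_k^+\leq\kappa\sum_kG_k+\xi$. Use $2b_k=1+(b_k-u_k)$ and $2u_k=1-(b_k-u_k)$ to get
\begin{multline}\label{eq:balance}
4\kappa\sum_kb_kG_k\geq\sum_kR_k^+-2\xi\\
-2\kappa\sum_k(b_k-u_k)\Big(\frac{R_k^+}{2\kappa}-G_k\Big).
\end{multline}

We have $|\gamma_k-x_k|\leq X$ and $|e_k|\leq KX$. Hence each $W_{nk}$ changes by at most $4KX$ between frames. The number $R_k^+/(2\kappa)$ lies in $[0,BX]$ and changes by at most $2KX^2$. Lemma~\ref{lem:track}, applied to \eqref{eq:G}, gives
\[
\avg{(b_k-u_k)\Big(\frac{R_k^+}{2\kappa}-G_k\Big)}\leq\frac{B^2X^2}{2JT}+\frac T2+\frac{2BKX^3}{T}.
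\]
Together with \eqref{eq:balance} and Lemma~\ref{lem:busy}, this shows
\begin{equation}\label{eq:weighted}
\avg{Y}\geq\rho\avg{\textstyle\sum_kR_k}-\delta A\|x^*\|-O(\mathcal E),
\end{equation}
where the implied constants are absolute and
\[
\mathcal E=KT+\frac{K\Theta(L+X)+BK^2X^3}{T}+\frac{KB^2X^2}{J}.
\]
Note that $K^3X^2\leq KT\leq\mathcal E$.

The definition of $W$ and the feasibility of $r^*$ give
\begin{align*}
Y&\leq\textstyle\sum_k[Q_kx_k-H_k(e_k+\rho\beta_k)],\\
\textstyle\sum_kR_k&\geq\textstyle\sum_k[Q_kx_k^*-H_k\beta_k]-KX.
\end{align*}
The choice of $\gamma_k$ gives
\[
V\phi_k(\gamma_k)-Q_k\gamma_k\geq V\phi_k(\rho x_k^*)-\rho Q_kx_k^*.
\]
Combining these three inequalities with \eqref{eq:weighted} yields
\begin{multline}\label{eq:dpp}
V\sum_k\avg{\phi_k(\gamma_k)}\geq V\sum_k\phi_k(\rho x_k^*)-\delta A\|x^*\|\\
+\sum_k\avg{Q_k(\gamma_k-x_k)+H_ke_k}-O(\mathcal E).
\end{multline}

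Let $\bar\gamma_k=\avg{\gamma_k}$ and $\bar e_k=\avg{e_k}$. Apply Lemma~\ref{lem:track} to \eqref{eq:Q} with the constant $c_j=V1_{\{\bar\gamma_k>\bar x_k\}}$, and to \eqref{eq:H} with the constant $c_j=A1_{\{\bar e_k>0\}}$. The last sum in \eqref{eq:dpp} is then at least
\[
\sum_k\big[V(\bar\gamma_k-\bar x_k)^++A\bar e_k^{\,+}\big]-O(\mathcal E).
\]
Jensen's inequality and the slope bound give
\[
\avg{\phi_k(\gamma_k)}\leq\phi_k(\bar x_k)+(\bar\gamma_k-\bar x_k)^+.
\]
Dividing \eqref{eq:dpp} by $V$ now gives \eqref{eq:main}, with $O(\mathcal E/V)$ in place of the term $\epsilon$. Since $\Theta=O(\kappa KXV/(p\epsilon))$, the choices \eqref{eq:params} make $\mathcal E/V=O(\epsilon/C)$. A large enough $C$ completes the proof of \eqref{eq:main}.

Each slot needs $O(KM)$ bids. Each bid is found by bisection, using $O(M\log\Theta)$ evaluations of the surrogate. With Lemma~\ref{lem:sample} and \eqref{eq:params}, this proves the complexity claims.
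\end{IEEEproof}

\section{Extensions}\label{sec:ext}

\subsection{Markov Mobility}

Suppose $\omega(t)$ is a finite, irreducible, aperiodic Markov chain with transition matrix $P$. Let $p$, $\bar h$, and the topology samples refer to its stationary law. Define the mixing parameter
\[
\tau=1+\sum_{t\geq1}\max_{\omega,\omega'}\|P^t(\omega,\cdot)-P^t(\omega',\cdot)\|_{TV}.
\]

\begin{thm}
Multiply $T$ in \eqref{eq:params} by $\lceil\tau\rceil$, and adjust $V$ and $J$ accordingly. Then \eqref{eq:main} holds with an additional term $O(\tau\kappa K^3X^3/(p\epsilon D_{\min}))$ subtracted on the right.
\end{thm}
\begin{IEEEproof}
Independence of the topology states was used only in \eqref{eq:iid} and \eqref{eq:competitor}. Both replace $h_{\omega(t)}(v(t))$ by $\bar h(v(t))$ for matrices $v(t)$ that are determined by the past and the requests, and that have entries in $[0,2\Theta]$.

Put $f_v(\omega)=h_\omega(v)-\bar h(v)$ and $\psi_v=\sum_{t\geq0}P^tf_v$. Then $f_v=\psi_v-P\psi_v$, and $\psi_v$ varies by at most $2\tau\Theta KX$ over the states. The Markov property gives
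\[
\E[f_{v(t)}(\omega(t))]=\E[\psi_{v(t)}(\omega(t))-\psi_{v(t)}(\omega(t+1))].
\]
The right side telescopes over each run of slots on which $v(t)$ is constant. The matrix changes only when a frame starts, or when a file begins or ends. There are $O(K/T+KX/D_{\min})$ such changes per slot. So \eqref{eq:weighted} acquires an error $O(\tau\Theta K^2X(1/T+X/D_{\min}))$. After division by $V$, the first part is $O(\epsilon/C)$ and the second is the stated term.
\end{IEEEproof}

\subsection{Several Requests per User}

Return to i.i.d.\ topologies, and consider a cell-partitioned network. Suppose each user may run $m^2$ independent copies of its request process, called \emph{streams}. The benchmark $r^*$ still uses only one.

Treat the streams as separate users for bids, openings, and transmissions. Each subcell and each access point then serves at most one stream, so the network is again cell-partitioned. The streams of user $k$ share $Q_k$ and $H_k$. Each stream $i$ has its own queue $G_i$, with the increment in \eqref{eq:G} changed to $T(mb_i-u_i)$.

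\begin{thm}
With parameters that are also polynomial in $m$, this algorithm satisfies \eqref{eq:main} with $\rho=(m/(m+1))^2$ and with $2\delta$ in place of $\delta$.
\end{thm}
\begin{IEEEproof}
Lemma~\ref{lem:busy} applies to the streams. Write $R_i=R_k$ for a stream $i$ of user $k$. Split the streams into $m^2$ layers, each with one stream per user. The proof of Lemma~\ref{lem:wait} applies to the waiting streams of any one layer, with all open streams on the right side and with error $\xi=\delta B\|x^*\|+3m^2KX$. Summing over layers and averaging over a frame gives
\[
\sum_iu_iR_i^+\leq\sum_i(u_i+m^2b_i)G_i+m^2\xi.
\]
Let $a_i=mb_i-u_i$. Then $(m+1)u_i=m-a_i$ and $u_i+m^2b_i=m(m+1)b_i-a_i$. Also $\sum_iR_i^+=m^2\sum_kR_k^+$. Substituting these identities yields
\[
\sum_ib_iG_i\geq\rho\sum_kR_k^+-\xi-\sum_i\frac{a_i}{m(m+1)}\Big(\frac{R_i^+}{m+1}-G_i\Big).
\]
This replaces \eqref{eq:balance}. Lemma~\ref{lem:track} bounds the last sum, and the rest of the proof of Theorem~\ref{thm:main} applies with extra factors polynomial in $m$ in $\mathcal E$.
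\end{IEEEproof}

\section{Limits on Performance}

\subsection{The Unmodified Max-Weight Rule}

Take $\phi_k(x)=x$, $\alpha_k=0$, and $X=3$. The heuristic of \cite[Sec.~V]{neely} then sets $\gamma_k=3$ if $Q_k<V$, and $\gamma_k=0$ if $Q_k>V$. It updates $Q_k$ to $(Q_k+\gamma_k-x_k)^+$ on every slot, so $Q_k\leq V+3$. Each access point serves the user with the largest $S_{nk}Q_k$ among the active users whose file it holds.

\begin{thm}\label{thm:heuristic}
Let $K\geq2$ and $V>6$, and let $D\geq3K$ be a multiple of $3$. There is a cell-partitioned network with $K$ users and files of size $D$ in which the heuristic has long-run utility at most $4$, while $\phi^*\geq(K-1)/2$.
\end{thm}
\begin{IEEEproof}
All idle periods last one slot, and there are no peer links. A base station holds every file. It has rate $3$ to user $0$ and rate $1$ to the others. Each other user also has a private access point of rate $1$. A requested file is \emph{rare} with probability $1/K$, in which case the private access point does not hold it.

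While $Q_0<V$, this queue never decreases, and it grows by $3$ whenever user $0$ is not served. So it reaches $V$, and thereafter stays at least $V-3$. Since $3(V-3)>V+3$, the base station then serves user $0$ whenever that user is active. The others receive at most $3/D\leq1/K$ packets per slot from the base station. A fraction $1/K$ of their downloaded packets belong to rare files. Hence their total throughput is at most $1$, and that of user $0$ is at most $3$.

If instead the base station rotates among the other $K-1$ users, each of their requests takes at most $D+(K-1)D/K+1\leq2D$ slots on average. Each of them then has throughput at least $1/2$.
\end{IEEEproof}

\subsection{Hardness of Approximation}

We use two known results, each valid for every $\eta>0$.

\emph{Coverage} \cite{feige}: Given $m$ subsets of a universe and an integer $r$, it is NP-hard to distinguish whether some $r$ of the sets cover the universe, or every $r$ of them cover at most a fraction $1-1/e+\eta$.

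\emph{Label cover} \cite{almss,raz}: There is an $m$ for which the following is NP-hard. The input is a bipartite graph with a map $\pi_{aw}:\{1,\ldots,m\}\to\{1,\ldots,m\}$ on each edge $(a,w)$. A labeling $\ell$ of the vertices satisfies that edge if $\pi_{aw}(\ell(a))=\ell(w)$. One must distinguish whether some labeling satisfies all edges, or every labeling satisfies at most a fraction $\eta$.

\begin{thm}\label{thm:hard}
Fix $\eta>0$ and any file size $D$. Consider instances with $X=1$, $p\geq1/2$, linear utilities, files of size $D$, no idle periods, and explicitly listed distributions. It is NP-hard to approximate $\phi^*$ within a factor of:

(a) $1-1/e+\eta$ in cell-partitioned networks;

(b) $1/\kappa+\eta$ in networks with a given surrogate of degree $\kappa$, for each integer $\kappa\geq2$, even when max-weight schedules are computable in polynomial time.
\end{thm}
\begin{IEEEproof}
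Both reductions use the same framework, with $\kappa=1$ in (a). The users are \emph{senders} and \emph{receivers}. Senders have $\phi_k(x)=x$, $\alpha_k=1$, and $\beta_k=0$. Receivers have $\phi_k=0$ and $\alpha_k=0$. Each user has a private access point of rate $1$ that holds all its files. No other device holds a file wanted by a sender. Each request of a receiver has a uniformly random label in $\{1,\ldots,m\}$, which determines the senders that hold it.

With probability $q=\eta/(2m\kappa)$, where we may take $\eta<1$, a slot is a \emph{meeting}. In a meeting, the receivers' access points are off, and at most $\kappa$ packets can pass from senders to receivers, at most one per receiver. There are no peer links in other slots. For an assignment $\ell$ of labels to receivers, let $\operatorname{val}(\ell)$ be the expected maximum number of packets that a random meeting can deliver to them. We claim that
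\begin{equation}\label{eq:val}
(1-\eta)\,q\max_\ell\operatorname{val}(\ell)\leq\phi^*\leq q\max_\ell\operatorname{val}(\ell).
\end{equation}

The upper bound holds because \eqref{eq:tft} limits the utility to the senders' total upload rate, and the current labels are independent of $\omega(t)$.

For the lower bound, fix a best $\ell$ and a best schedule for each meeting under $\ell$. A receiver whose file has the label prescribed by $\ell$ accepts packets only from these schedules. It clears any other file through its access point. It completes prescribed files at rate at most $q/D$. Each is accompanied by $m-1$ other files on average, and each of those takes $D/(1-q)$ slots on average. So the receiver lacks the prescribed label at most a fraction $2mq\leq\eta$ of the time. The total upload rate is therefore at least $(1-\eta)q\operatorname{val}(\ell)$. Each sender uploads at rate at most $\kappa q\leq1$, and can download at that same rate. This proves \eqref{eq:val}.

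(a) Use one sender for each element of the universe, and $r$ receivers that share a subcell. A file with label $i$ is held by the senders in the $i$th set. In a meeting, one uniformly random sender enters that subcell. Then $\operatorname{val}(\ell)$ is the fraction of the universe covered by the chosen sets.

(b) Use a receiver $(a,i)$ for each left vertex $a$ and each $i\in\{1,\ldots,\kappa\}$. Use a sender $(w,b)$ for each right vertex $w$ and each label $b$. A file of $(a,i)$ with label $c$ is held by the senders $(w,\pi_{aw}(c))$ for all neighbors $w$ of $a$.

A meeting draws $w$ with probability proportional to its degree, and then draws independent uniform neighbors $a_1,\ldots,a_\kappa$ of $w$. Any one sender $(w,b)$ may send a packet to each of the receivers $(a_1,1),\ldots,(a_\kappa,\kappa)$. Max-weight schedules are found by trying each $b$. The links of a meeting form a group with at most $\kappa$ links in use, and each access point forms its own group. As in Section~\ref{sec:structure}, this gives a surrogate of degree $\kappa$.

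If all edges can be satisfied, then $\max_\ell\operatorname{val}(\ell)=\kappa$. Suppose instead that at most a fraction $\eta$ can be satisfied. Fix $\ell$, and let $P_i(b\mid w)$ be the probability that $\pi_{a_iw}(\ell(a_i,i))=b$, given $w$. Two positions $i\neq i'$ project to the same label with probability
\[
\E\Big[\sum_bP_i(b\mid w)P_{i'}(b\mid w)\Big]\leq\E\Big[\max_bP_i(b\mid w)\Big]\leq\eta.
\]
The last step holds because the middle term is the fraction of edges satisfied by a labeling. A meeting delivers at most one packet plus the number of such pairs, so $\operatorname{val}(\ell)\leq1+\kappa^2\eta$.

Both parts now follow from \eqref{eq:val}, after decreasing $\eta$.
\end{IEEEproof}

The upper bound on expected uploads in this proof holds on every slot, for every policy. Thus an algorithm with the guarantee of Theorem~\ref{thm:main}, but with a factor exceeding those in Theorem~\ref{thm:hard}, could be simulated for polynomially many slots to distinguish the two cases. This would imply NP $\subseteq$ BPP.

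\section{Conclusions}

With infinite files, a max-weight computation is enough to optimize any peer-to-peer network. With finite files it is not, however long the files are. Under the assumptions of Theorem~\ref{thm:main}, the best fraction of the optimal utility that can be guaranteed efficiently is of order $1/\kappa$, unless NP $\subseteq$ BPP. In particular, bids and a blind entry test obtain one quarter of the optimum in the cell-partitioned networks of \cite{neely}.

Several gaps remain. We have not determined the best constant for cell-partitioned networks, which lies between $1/4$ and $1-1/e$. The guarantee concerns expected time averages and relies on successive requests being independent. The algorithm is centralized, its polynomial bounds are large, and it can hold users back even when the network is lightly loaded. A distributed version that avoids this waiting would be of practical interest.

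\section*{Appendix --- Proof of Lemma \ref{lem:sample}}

There are at most $(2\Theta+1)^{NK}$ integer matrices $v$ with entries in $[0,2\Theta]$. For each, $\hat h(v)$ is an average of $M$ i.i.d.\ variables in $[0,2\Theta KX]$ with mean $\bar h(v)$.

Now condition on the topology samples. For fixed $k$, $v$, $W$, and $G_k$, the cost \eqref{eq:cost} is a fixed function of the request. Its absolute value is at most $2\Theta(L+X)$. The request samples are independent of the topology samples, so $\hat C_k(v)$ is an average of $M$ i.i.d.\ variables with mean $C_k(v)$. Since $W$ and $G_k$ are integer valued and bounded by $\Theta$ in absolute value, there are at most $K(2\Theta+1)^{2NK+1}$ such choices.

Hoeffding's inequality and a union bound show that \eqref{eq:accurate} holds in all cases with probability at least $1-\epsilon$, for some
\[
M=O\Big(\Theta^2(KX+L)^2\big(NK\log\Theta+\log(1/\epsilon)\big)\Big).
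\]

\begin{thebibliography}{99}
\bibitem{neely} M. J. Neely, ``Wireless peer-to-peer scheduling in mobile networks,'' arXiv:1202.4451, 2012.
\bibitem{neely-golubchik} M. J. Neely and L. Golubchik, ``Utility optimization for dynamic peer-to-peer networks with tit-for-tat constraints,'' in \emph{Proc. IEEE INFOCOM}, 2011.
\bibitem{karol} M. Karol, M. Hluchyj, and S. Morgan, ``Input versus output queueing on a space-division packet switch,'' \emph{IEEE Trans. Commun.}, vol. 35, no. 12, 1987.
\bibitem{gms} S. Guha, K. Munagala, and P. Shi, ``Approximation algorithms for restless bandit problems,'' \emph{J. ACM}, vol. 58, no. 1, 2010.
\bibitem{blocking} A. Atsidakou, O. Papadigenopoulos, S. Basu, C. Caramanis, and S. Shakkottai, ``Combinatorial blocking bandits with stochastic delays,'' in \emph{Proc. ICML}, 2021.
\bibitem{wei} X. Wei and M. J. Neely, ``Power aware wireless file downloading: A constrained restless bandit approach,'' arXiv:1401.3824, 2014.
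\bibitem{jlz} S. J\"ager, A. Lindermayr, and B. Zondervan, ``Nonclairvoyant polytope scheduling via monotone prices,'' arXiv:2612.44681.
\bibitem{selfish} S. Im, J. Kulkarni, K. Munagala, and K. Pruhs, ``SelfishMigrate: A scalable algorithm for non-clairvoyantly scheduling heterogeneous processors,'' in \emph{Proc. IEEE FOCS}, 2014.
\bibitem{book} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{zinkevich} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
\bibitem{feige} U. Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{J. ACM}, vol. 45, no. 4, 1998.
\bibitem{almss} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol. 45, no. 3, 1998.
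\bibitem{raz} R. Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, vol. 27, no. 3, 1998.
\end{thebibliography}

\end{document}
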